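\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Dh}{D_{\mathrm h}}
\newcommand{\Dv}{D_{\mathrm v}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Crowded Hidden Submatrices:\\ Spontaneous Layering and Efficient Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ disjoint $k\times k$ submatrices of mean $\lambda$, placed uniformly at random in an $n\times n$ Gaussian matrix. They may share rows and columns. We treat the \emph{crowded} regime, where $\gamma=\min\{mk/n,\,mk^3/n^2\}$ exceeds every power of $\log n$ and the covered fraction of the matrix is bounded away from one. We prove that disjointness alone forces the placement to order. Up to a vanishing fraction of changes and a transposition, the rows split into hidden bands, each submatrix lies in one band, and submatrices in the same band share no column. We identify the limiting law and count the placements. We then give a polynomial-time algorithm that recovers all but a vanishing fraction of the planted entries once $\lambda$ exceeds $\gamma^{-1/4}\min\{1,\sqrt n/k\}$ by a logarithmic factor. This is a factor $\gamma^{1/4}$ below the usual computational barrier, while the statistical threshold remains $k^{-1/2}$ up to logarithms. Finally, we prove low-degree lower bounds for two comparison models with independent memberships. Without disjointness the usual barrier persists, and inside a band the new threshold is tight up to logarithms. We do not prove a computational lower bound for the uniform placement itself.
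\end{abstract}

\section{Introduction}

This paper asks whether hidden submatrices become easier to locate when there are many of them. We observe an $n\times n$ matrix of independent Gaussian entries with unit variance. The mean is $\lambda>0$ on the union of $m$ disjoint $k\times k$ submatrices and zero elsewhere. The task is to estimate this union.

For one submatrix, or several with disjoint row sets and disjoint column sets, the thresholds are well studied \cite{MW,CX,CLR,BBH}. Up to logarithms, recovery is possible when $\lambda$ exceeds $1/\sqrt k$, and the known efficient algorithms need $\lambda$ to exceed $1\wedge\sqrt n/k$. Schramm and Wein \cite{SW} showed that low-degree polynomials fail below the latter barrier for one submatrix. Neither threshold involves $m$. Recent work on several planted structures includes \cite{OJBH,MR,OAA}.

Dadon, Huleihel and Bendory \cite{DHB} introduced a model in which the submatrices need only have disjoint \emph{entries}, and the planted set is uniform over all such placements. Assuming $mk\le n$, they showed that $m$ changes the detection threshold, and they contrasted this with recovery. Their definition, however, leaves room for up to $n^2/k^2$ submatrices. Most of this range lies beyond $mk\le n$, including the case where small submatrices cover a fixed fraction of the matrix. There the submatrices are strongly dependent, and it is not clear what a typical placement looks like.

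\paragraph{Main contributions.}
We determine the typical placement when $\gamma=(mk/n)\wedge(mk^3/n^2)$ exceeds every power of $\log n$ and the covered fraction is bounded away from one. The prior treats rows and columns alike, but a sample from it does not. One of the two axes splits into about $mk/n$ hidden bands, and almost every submatrix lies almost entirely in one band. Theorem~\ref{thm:order} couples the uniform placement to an explicit random placement of this form.

The order has an algorithmic consequence. The bands are large, so they can be found at a signal level where individual submatrices cannot. Inside a band, the remaining problem has much smaller dimension. We obtain almost exact recovery in polynomial time, up to a logarithmic factor, above
\begin{equation}\label{eq:lstar}
\lambda_*\triangleq\gamma^{-1/4}\Big(1\wedge\frac{\sqrt n}{k}\Big).
\end{equation}
For example, let $k=n^{1/3}$ and let the submatrices cover half of the matrix. A single such submatrix is believed to be hard to find whenever $\lambda$ is polynomially small. Here $\lambda=n^{-1/12}\log n$ suffices. Table~\ref{tab} lists our results.

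\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Placement}&\textbf{Impossible}&\textbf{Low-degree hard}&\textbf{Easy}\\\hline
Uniform and disjoint&$\lambda\ll1/\sqrt k$&not proved&$\lambda\gg\lambda_*$\\\hline
Layered (the limiting law)&$\lambda\ll1/\sqrt k$&$\lambda\ll\lambda_*$ $(\dagger)$&$\lambda\gg\lambda_*$\\\hline
Independent, overlaps add&---&$\lambda\ll1\wedge\sqrt n/k$ $(\dagger)$&---\\\hline
\end{tabular}
\caption{Almost exact recovery in the crowded regime \eqref{eq:crowded}, up to poly-log factors. Entries marked $(\dagger)$ are proved for the models with independent memberships in Definition~\ref{def:compare}.}
\label{tab}
\end{table}

The closest combinatorial work that we know is by Acan and Kahn \cite{AK}, who gave upper bounds on the probability that many random cliques of growing size are edge-disjoint. Our count concerns the bipartite version of that question. Order produced by exclusion alone is familiar for geometric hard particles \cite{Ons,HP}; here there is no underlying geometry. Our proof uses the pinning method \cite{Mon,RT}, Janson's inequality \cite{Jan}, the fingerprint idea behind hypergraph containers \cite{BMS,ST}, and Radhakrishnan's random-order entropy argument \cite{Rad}. Inside a band, our problem is a Gaussian mixture. The value $\lambda_*$ agrees with the low-degree clustering threshold of Even, Giraud and Verzelen \cite{EGV}, and our lower bound for a band uses their conditioning technique.

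\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\wedge,\vee$ for minimum and maximum. Logarithms are natural. Entropy, mutual information and relative entropy are $H$, $I$ and $d_{\s{KL}}$. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_\star$ and $\|\cdot\|_1$ are the operator, Frobenius, nuclear and entrywise $\ell_1$ norms, and $A^y$ is column $y$ of $A$. Rows are denoted by $x$ and columns by $y$; a \emph{line} is a row or a column. Limits are taken as $n\to\infty$, and ``with high probability'' means with probability tending to one.

\section{Problem Formulation}

\subsection{The planted set}

A \emph{packing} is a list $\sigma=(S_i,T_i)_{i\in[m]}$ of pairs of $k$-subsets of $[n]$ such that the sets $S_i\times T_i$ are pairwise disjoint. Let $\Omega$ be the set of packings. Write $\s K(\sigma)=\bigcup_iS_i\times T_i$ and $\cK=\{\s K(\sigma):\sigma\in\Omega\}$, and set
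\[
\dist(\sigma,\sigma')\triangleq\sum_{i=1}^m\big(|S_i\triangle S_i'|+|T_i\triangle T_i'|\big).
\]
Note that $|\s K(\sigma)\triangle\s K(\sigma')|\le k\dist(\sigma,\sigma')$.

\begin{definition}[Uniform prior]
As in \cite{DHB}, draw $\s K$ uniformly from $\cK$, and let $\sigma$ be uniform among the packings with union $\s K$. Alternatively, draw $\sigma$ uniformly from $\Omega$. Our results for the uniform prior hold under either convention.
\end{definition}

Define
\[
\rho\triangleq\frac{mk^2}{n^2},\qquad s\triangleq\frac{mk}{n},\qquad\gamma\triangleq s\wedge\rho k=\frac{\rho k}{1\vee k^2/n}.
\]
Here $\rho$ is the covered fraction, and $s$ is the average number of submatrices through a line. Unless stated otherwise, we assume the \emph{crowded regime}
\begin{equation}\label{eq:crowded}
\frac{\log\gamma}{\log\log n}\to\infty,\qquad\rho\le\rho_0\ \text{ for a fixed }\rho_0<1.
\end{equation}
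Implied constants may depend on $\rho_0$. Each of $s$, $k$ and $n/k$ is at least $\gamma$.

To describe the limiting law, let
\[
\varphi(t)\triangleq-\int_0^1\log(1-\tau t)\,d\tau=\sum_{j\ge1}\frac{t^j}{j(j+1)},\qquad\chi(t)\triangleq t\varphi'(t).
\]
The function $\chi$ increases from $0$ to $\infty$ on $(0,1)$. Hence there is a unique pair $a_*,u_*\in(0,1)$ with
\begin{equation}\label{eq:star}
a_*u_*=\rho,\qquad\chi(u_*)=1+\chi(a_*).
\end{equation}
We have $u_*>0.79$ and $\rho\le a_*\le2\rho\wedge\sqrt\rho$, so both $a_*$ and $u_*$ are bounded away from one. Put $r=\lceil s/u_*\rceil$, $p=\lfloor n/r\rfloor$ and $b=m/r$. Then
\begin{equation}\label{eq:sizes}
k/p=a_*(1+O(1/\gamma)),\qquad bk/n=u_*(1+O(1/\gamma)).
\end{equation}
Fix $b_1,\dots,b_r\in\{\lfloor b\rfloor,\lceil b\rceil\}$ with sum $m$.

\begin{definition}[Layered prior]
A \emph{horizontal frame} $\Phi$ consists of disjoint row sets $G_1,\dots,G_r$ of size $p$, called \emph{bands}, and a partition $I_1,\dots,I_r$ of $[m]$ with $|I_g|=b_g$. Let $\cL_\Phi$ be the set of packings in which, for every $g$, the sets $S_i$, $i\in I_g$, lie in $G_g$, and the sets $T_i$, $i\in I_g$, are pairwise disjoint. Vertical frames are defined by transposition. The layered prior draws a uniform frame $\Phi$ of either orientation, and then a uniform $\sigma^\circ\in\cL_\Phi$.
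\end{definition}

\subsection{The recovery problem}

Let $\s M$ be the indicator matrix of $\s K$. We observe
\[
\s X=\lambda\s M+\s Z,
\]
where $\s Z$ is an independent matrix of i.i.d.\ standard normal entries. The parameters $(n,k,m,\lambda)$ are known.

\begin{definition}[Almost exact recovery]
An estimator $\hat{\s K}(\s X)$ achieves almost exact recovery if $|\hat{\s K}\triangle\s K|/(mk^2)\to0$ in probability, over both the prior and the noise.
\end{definition}

\section{Main Results}

\subsection{The planted set}

Let $f(a,u)\triangleq\log(1/a)-\varphi(a)-\varphi(u)$ and $h_*\triangleq\log(n/k)+2+f(a_*,u_*)$.

\begin{theorem}[Spontaneous layering]\label{thm:order}
There is an absolute constant $c>0$ such that the following hold under \eqref{eq:crowded}.
\begin{enumerate}
\item Both $\log|\Omega|$ and $\log|\cK|$ equal $mk\,(h_*+O(\gamma^{-c}))$.
\item A packing $\sigma$ from the uniform prior and a packing $\sigma^\circ$ from the layered prior can be coupled so that $\E\dist(\sigma,\sigma^\circ)=O(\gamma^{-c}mk)$.
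\end{enumerate}
\end{theorem}

When $\rho\to0$, the constant $u_*$ tends to the positive root $0.7968\ldots$ of $1-u=e^{-2u}$. A typical band then leaves about a fifth of the columns essentially unused, and this is what makes it visible. In the same limit, item 1 says that $m$ independent uniform $k\times k$ submatrices are disjoint with probability $\exp\{-mk(\log s+0.82\ldots+o(1))\}$.

\begin{rmk}
The parameter $\gamma$ marks where disjointness begins to cost entropy of order $mk$. Suppose instead that $\gamma\to0$, $k\to\infty$ and $k\le n/2$, and place the submatrices one at a time. For a uniform row set, earlier submatrices block at most $\gamma n$ columns on average. So at least half of the row sets leave $(1-2\gamma)n$ columns available, and $|\Omega|=\binom nk^{2m}e^{-o(mk)}$.
\end{rmk}

\subsection{The recovery problem}

\paragraph{Upper bounds.}
Our algorithm starts with Gaussian cloning \cite{BBH}. Append five independent standard Gaussian matrices to $\s X$, mix the six by an orthogonal matrix with constant first column, and rescale. This gives $\s Y_\ell=\s M+\sqrt6\,\s Z_\ell/\lambda$, $\ell\in[6]$, with independent standard noises. Set
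\[
R\triangleq\sqrt{rmk^3/p},\qquad\Delta\triangleq(k/p)\sqrt{u_*(1-u_*)n}.
\]
The algorithm then proceeds as follows.
\begin{enumerate}
\item \emph{Estimate the coarse signal.} Let $\hat{\s C}$ minimize $\|\s Y_1-B\|_F^2$ over matrices $B$ with entries in $[0,k/p]$ and $\|B\|_\star\le R$.
\item \emph{Find the bands.} Compare rows of $\hat{\s C}$ in Euclidean distance. While some unassigned row has at least $p/2$ unassigned rows within $\Delta/10$, form a group from all unassigned rows within $\Delta/5$ of it.
\item \emph{Reduce the dimension.} For each group of at most $2p$ rows, restrict $\s Y_2,\dots,\s Y_5$ to its rows. If $k\le\sqrt n$, let $\Pi$ be the identity. Otherwise, let $\Pi$ project onto the top $\lceil b\rceil$ left singular vectors of $\s Y_2$, or all of them if there are fewer.
\item \emph{Average similar columns.} Within the group, for each column $y$, select the $\lceil k/2\rceil$ columns $y'$ with the smallest values of
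\[
\hat v(y,y')\triangleq\big\langle\Pi(\s Y_3^y-\s Y_3^{y'}),\,\Pi(\s Y_4^y-\s Y_4^{y'})\big\rangle.
\]
Average $\Pi\s Y_5^{y'}$ over these columns and round the entries to $\{0,1\}$. If the group receives more than $2kn$ ones in total, replace them by zeros. Rows outside the processed groups are estimated by zero.
\item \emph{Choose the orientation.} Repeat steps 1--4 with rows and columns exchanged. Return the support of whichever estimate is closer to $\s Y_6$ in Frobenius norm.
\end{enumerate}
Step 1 is a convex program, and solving it to additive accuracy one is enough. The running time is therefore polynomial in $n$.

\begin{theorem}[Efficient recovery]\label{thm:alg}
Assume \eqref{eq:crowded} and either the uniform or the layered prior. If $\lambda=\omega(\lambda_*\sqrt{\log n})$, then the algorithm above achieves almost exact recovery.
\end{theorem}

\paragraph{Statistical bounds.}
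Crowding leaves the statistical threshold unchanged up to logarithms.

\begin{theorem}[Statistical threshold]\label{thm:stat}
Assume \eqref{eq:crowded} and either the uniform or the layered prior. Almost exact recovery is possible if $\lambda=\omega(\sqrt{k^{-1}\log n})$, and impossible if $\lambda=o(k^{-1/2})$.
\end{theorem}

\paragraph{Computational lower bounds.}
Failure of polynomials of polylogarithmic degree is a standard form of evidence for hardness. As in \cite{SW,EGV}, we work with independent memberships, so that sizes are fixed only in expectation.

\begin{definition}[Comparison models]\label{def:compare}
In both models we observe $\s X=\lambda\s M+\s Z$.
\begin{enumerate}
\item In the \emph{unconstrained model}, $\s M=\sum_{i\le m}\one_{S_i}\one_{T_i}^\top$, and each $S_i$ and $T_i$ contains each element of $[n]$ independently with probability $k/n$.
\item In the \emph{band model}, $\s M$ has $p$ rows and $\lceil b\rceil k$ columns. Each of $S_1,\dots,S_{\lceil b\rceil}$ contains each row independently with probability $k/p$. Each column has an independent uniform label $i\in[\lceil b\rceil]$ and equals $\one_{S_i}$.
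\end{enumerate}
\end{definition}

The band model is the analogue of the layered prior after a band and its used columns have been revealed.

\begin{theorem}[Low-degree lower bounds]\label{thm:ld}
There is an absolute constant $C_0$ such that the following holds under \eqref{eq:crowded}, for any $\s D=\s D(n)\ge1$. Suppose that $(2\s D)^{C_0}\lambda=o(1\wedge\sqrt n/k)$ in the unconstrained model, or that $(2\s D)^{C_0}\lambda=o(\lambda_*)$ in the band model. Then every polynomial $P$ of degree at most $\s D$ satisfies
\[
\E(P(\s X)-\s M_{11})^2\ge(1-o(1))\operatorname{Var}(\s M_{11}).
\]
\end{theorem}

The first bound indicates that the gain in Theorem~\ref{thm:alg} comes from disjointness, and not merely from the number of submatrices. The second indicates that the bands offer no further polynomial gain.

\paragraph{Phase diagram.}
Let $k=\Theta(n^\beta)$, $m=\Theta(n^\mu)$ and $\lambda=\Theta(n^{-\alpha})$, with $\rho\le\rho_0$, and suppose that $\kappa\triangleq(\mu+\beta-1)\wedge(\mu+3\beta-2)>0$. Under the uniform prior there are three regions.
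\begin{enumerate}
\item \emph{Easy:} $\alpha<\kappa/4+(\beta-\frac12)\vee0$. The term $\kappa/4$ is the gain from crowding.
\item \emph{Impossible:} $\alpha>\beta/2$.
\item \emph{Conjecturally hard:} strictly between these bounds, recovery is statistically possible, and low-degree polynomials fail in the band model.
\end{enumerate}
When $\rho$ is constant, $\lambda_*$ has the order of the geometric mean of $k^{-1/2}$ and $1\wedge\sqrt n/k$. Half of the usual gap, measured in the exponent, then becomes easy.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:order}}

We bound the entropy of $\sigma$ from below by counting layered packings. We then prove a matching upper bound, whose slack forces the layered structure.

In this subsection, $\eps$ denotes a deterministic quantity of order $O(\gamma^{-c})$, where the absolute constant $c>0$ may decrease from one occurrence to the next. By \eqref{eq:crowded}, both $\sqrt\eps$ and $\eps\log n$ are again of this form. An \emph{incidence} is a pair consisting of an index $i\in[m]$ and a line. The incidences of $\sigma$ are the $2mk$ pairs $(i,x)$ with $x\in S_i$ and $(i,y)$ with $y\in T_i$.

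We use the following coding inequality. If $T$ is a random subset of a finite set, and the weights $\theta(y)\ge0$ are determined by a random variable $G$, then
\begin{equation}\label{eq:code}
H(T\mid G)\le\sum_yH(\one\{y\in T\}\mid G)\le\E\Big[\sum_{y\in T}\log\frac1{\theta(y)}+\sum_y\theta(y)\Big].
\end{equation}
This is Gibbs' inequality, since $e^{-\theta}+\theta e^{-\theta}\le1$. On a set of size $N$, the choice $\theta=1/N$ gives the bound $\E|T|\log N+1$.

\subsubsection{Counting layered packings}

For $t\le n$ we have $\log(n!/(n-t)!)=t(\log n-\varphi(t/n))+O(\log n)$. With \eqref{eq:sizes}, this gives
\begin{equation}\label{eq:count}
\log|\cL_\Phi|=m\log\binom pk+\sum_{g=1}^r\log\frac{n!}{(n-b_gk)!\,(k!)^{b_g}}=mk(h_*\pm\eps).
\end{equation}
Since $\binom pk\ge(p/k)^k\ge m^2$ for large $n$, at least half of the members of a horizontal $\cL_\Phi$ have pairwise distinct row sets. Such a member is determined by its union up to relabeling. Thus $|\cK|\ge|\cL_\Phi|/(2\,m!)$, and under either convention for the uniform prior,
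\begin{equation}\label{eq:lower}
H(\sigma)\ge\log|\cK|\ge mk(h_*-\eps).
\end{equation}

\subsubsection{Side information}

Set
\[
\eta=\gamma^{-1/16},\quad\delta=\eta^2,\quad\Lambda=\eta^{-3},\quad\vartheta=\rho/\Lambda,\quad w=\lceil\Lambda^2(1\vee k^2/n)\rceil\le2\eta^{10}\rho k.
\]
We first \emph{trim} the column sets. While two of the current sets share at least $w$ elements, delete $w$ common elements from one of them, according to a fixed rule. This leaves sets $\tilde T_i\subseteq T_i$ whose pairwise intersections are smaller than $w$. Let $L(y)=\{i:y\in\tilde T_i\}$. Trim the row sets in the same way.

Given $\sigma$, generate i.i.d.\ observations $O_0,O_1,\dots$, each with two independent parts. The first part is a set $B_t$ that contains each incidence of $\sigma$ independently with probability $\delta$. The second part samples each line independently with probability $\delta$. For each sampled column $y$ it records $y$, $\{i:y\in T_i\}$ and $L(y)$, and it does the same for rows.

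Let $\s j$ be uniform in $[m]$. Given $(\sigma,\s j)$, let $\s x$ and $\s y$ be uniform in $S_{\s j}$ and $T_{\s j}$. These choices are independent of each other and of the observations.

\begin{lemma}\label{lem:pin}
There is $t\ge1$ such that $F=(O_1,\dots,O_t)$ has the following properties.
\begin{enumerate}
\item $H(F)\le\eps mk$.
\item If $\nu_F$ is the product of the one-coordinate marginals of $\pr_{B_{t+1}\mid F}$, then $\E\,d_{\s{KL}}(\pr_{B_{t+1}\mid F}\|\nu_F)\le\eps\delta mk$.
\item $I(\s x;\s y,L(\s y)\mid\s j,F)\le\eps$, and likewise with rows and columns exchanged.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_t=(O_1,\dots,O_t)$, and consider $1\le t\le\lceil1/\eta\rceil$. By \eqref{eq:code}, $H(O_1)\le2n+O(\delta mk\log n)$. Since $n\le\delta mk$, item 1 holds for all these $t$.

Order the possible incidences $v$. The divergence in item 2 equals
\[
\sum_vI\big(B_{t+1}(v);(B_{t+1}(v'))_{v'<v}\mid F_t\big)\le\sum_vI\big(B_0(v);O_{t+1}\mid F_t\big),
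\]
because replacing $B_{t+1}(v)$ by $B_0(v)$ leaves the joint law in each term unchanged. Summed over $t$, the right side is at most $\sum_vH(B_0(v))=O(\delta mk\log n)$.

Similarly, $\sum_tI(\s x;O_{t+1}\mid\s j,F_t)\le\log n$. The line sample of $O_{t+1}$ meets $T_{\s j}$ with probability $1-(1-\delta)^k\ge1/2$, independently of $(\sigma,\s j,\s x,F_t)$. When it does, we can extract from it a uniform column of $T_{\s j}$ together with its list $L$. Hence the information in item 3 is at most $2I(\s x;O_{t+1}\mid\s j,F_t)$. The transposed quantity is handled in the same way. Averaging over $t$ gives one value for which all the bounds hold.
\end{proof}

Fix this $F$, and define
\[
\alpha_i(x)=\pr(x\in S_i\mid F),\qquad\beta_i(y)=\pr(y\in T_i\mid F).
\]
Each of these functions sums to $k$. The sets $P_i=\{x:\alpha_i(x)>\vartheta\}$ and $Q_i=\{y:\beta_i(y)>\vartheta\}$ therefore have size at most $k/\vartheta$. Let $\alpha_i^-=\alpha_i\one_{P_i^c}$ and $\beta_i^-=\beta_i\one_{Q_i^c}$, and put
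\[
\Dh(x,y)=\sum_i\alpha_i(x)\beta_i^-(y),\qquad\Dv(x,y)=\sum_i\alpha_i^-(x)\beta_i(y).
\]
These are the densities of submatrices with spread-out columns and with spread-out rows. The next lemma shows that they occupy essentially disjoint parts of the matrix.

\begin{lemma}\label{lem:janson}
$\E\sum_{x,y}(\Dh\wedge\Dv)(x,y)\le\eps mk^2$.
\end{lemma}

\begin{proof}
Condition on $F$, and let $\mathcal O=\{\Dh\wedge\Dv\ge\eta\rho\}$. A \emph{conflict} is a quadruple $e=(i,j,x,y)$ with $i\ne j$, $(x,y)\in\mathcal O$, $y\notin Q_i$ and $x\notin P_j$. Its weight is $1/(\Dh\vee\Dv)(x,y)$. It \emph{occurs} in a set of incidences if that set contains $(i,x),(i,y),(j,x),(j,y)$. No conflict occurs in $B_{t+1}$, because $\sigma$ is a packing.

Under $\nu_F$, incidences are independent with probabilities $\delta\alpha_i(x)$ and $\delta\beta_i(y)$. Let $\Xi$ be the total weight of the occurring conflicts. Its mean satisfies
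\[
\bar\Xi\ge\delta^4\sum_{\mathcal O}\frac{\Dh\Dv-\vartheta^2\Dh}{\Dh\vee\Dv}\ge\frac{\delta^4}2\sum_{\mathcal O}\Dh\wedge\Dv.
\]
Let $\Xi_e$ be the part of $\Xi$ due to conflicts $e'$ that share an incidence with $e$. We claim that its mean, given that $e$ occurs, is at most $\Upsilon\triangleq60\delta^3k$. There are $15$ choices for the shared incidences, and at most $4$ ways to assign their roles in $e'$. Each choice contributes at most $\delta^3k$, as follows.
\begin{itemize}
\item Suppose one incidence is shared. Summing over the other submatrix of $e'$ gives $\Dh$ or $\Dv$, which the weight cancels. Summing over the remaining line gives at most $\delta^3k$.
\item If two incidences of one submatrix are shared, the same cancellation gives at most $\delta^2\le\delta^3k$.
\item If two incidences on one line are shared, one of the two remaining marginals is at most $\vartheta$. The sum is at most $\delta^2\vartheta k/(\eta\rho)=\delta^3k$.
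\item In every other case $e'$ is determined. It contributes at most $1/(\eta\rho)\le\delta^3k$, since $\rho k\ge\eta^{-16}$.
\end{itemize}

We now follow the proof of Janson's inequality. Let $\ell(\tau)=\E_{\nu_F}e^{-\tau\Xi}$. The functions $e^{-\tau\Xi_e}$ and $e^{-\tau(\Xi-\Xi_e)}$ are decreasing, and the second does not depend on the incidences of $e$. The inequalities of Harris and Jensen give $\E_{\nu_F}[e^{-\tau\Xi}\mid e\text{ occurs}]\ge e^{-\tau\Upsilon}\ell(\tau)$. Thus $-\ell'/\ell\ge\bar\Xi e^{-\tau\Upsilon}$. Integrating over $\tau\ge0$,
\[
d_{\s{KL}}(\pr_{B_{t+1}\mid F}\|\nu_F)\ge-\log\nu_F(\Xi=0)\ge\frac{\bar\Xi}\Upsilon\ge\frac\delta{120k}\sum_{\mathcal O}\Dh\wedge\Dv.
\]
Lemma~\ref{lem:pin} now bounds the expected sum over $\mathcal O$. The other entries contribute at most $\eta\rho n^2=\eta mk^2$.
\end{proof}

\subsubsection{Private columns}

Call $i$ \emph{horizontal} if $\|\alpha_i^-\|_1\le\|\beta_i^-\|_1$, and \emph{vertical} otherwise. Since $\sum_i\alpha_i^-(x)\beta_i^-(y)\le(\Dh\wedge\Dv)(x,y)$, Lemma~\ref{lem:janson} and the Cauchy--Schwarz inequality give
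\begin{equation}\label{eq:types}
\E\sum_i\big(\|\alpha_i^-\|_1\wedge\|\beta_i^-\|_1\big)\le\eps mk.
\end{equation}
Let $W=\{\Dh\ge\Dv\}$ and $W_x=\{y:(x,y)\in W\}$. For horizontal $i$, put $T_i'=\tilde T_i\setminus Q_i$. Let $N(x)$ be the set of horizontal $i$ with $x\in P_i$. The \emph{private columns} of $i\in N(x)$ at row $x$ are
\[
T_{i,x}\triangleq(T_i'\cap W_x)\setminus\bigcup_{\ell\in N(x)\setminus\{i\}}T_\ell'.
\]
Set $T_{i,x}=\emptyset$ for $i\notin N(x)$. For fixed $x$ these sets are disjoint. Define
\[
U_x=\bigcup_iT_{i,x},\qquad V_{x,x'}=W_x\cap\bigcup_i(T_{i,x'}\setminus T_{i,x}).
\]

If $\s j$ is horizontal, draw two further rows $\s x_1,\s x_2$ from the law $\alpha_{\s j}/k$. Given $(F,\s j)$, they are independent of each other and of $(\sigma,\s y)$. Consider the disjoint events
\[
\cC=\{\s y\in T_{\s j,\s x_1}\cap T_{\s j,\s x_2}\},\qquad\cT=\{\s y\notin T_{\s j}'\}.
\]
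For vertical indices, make the transposed definitions with $W^c$ in place of $W$. All probabilities below include both cases. We write out only the horizontal one.

\begin{lemma}\label{lem:private}
$\pr(\cC\cup\cT)\ge1-\eps$.
\end{lemma}

\begin{proof}
It suffices to bound the probability that $\s y\in T_{\s j}'\setminus T_{\s j,\s x_1}$. There are three ways for this to happen. The first is $\s x_1\notin P_{\s j}$, which has probability at most $\eps$ by \eqref{eq:types}. The second is $\s y\notin Q_{\s j}$ and $(\s x_1,\s y)\notin W$. This has probability at most $\E\sum_{W^c}\Dh/(mk^2)\le\eps$ by Lemma~\ref{lem:janson}.

The third is that $\s x_1\in P_\ell$ and $\s y\in\tilde T_\ell\cap\tilde T_{\s j}$ for some $\ell\ne\s j$. This event is determined by $(F,\s j,\s x_1,L(\s y))$. By item 3 of Lemma~\ref{lem:pin} and Pinsker's inequality, we may replace $\s x_1$ by the true row $\s x$ at a cost of $\eps$. It remains to show that there are on average at most $\eps mk^2$ triples $(j,x,y)$ with $x\in P_\ell\cap S_j$ and $y\in\tilde T_\ell\cap\tilde T_j$ for some $\ell\ne j$.

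Say that $j\ne\ell$ \emph{blocks} $(\ell,x)$ if $x\in S_j$ and $T_j\cap T_\ell\ne\emptyset$. For each blocker $j$, choose $y\in T_j\cap T_\ell$ and consider the incidences $(j,x),(j,y),(\ell,y)$. Submatrices through $x$ have disjoint column sets, so these triples are disjoint for different blockers. If $B_1$ contains one of them, then $F$ certifies that $x\notin S_\ell$, and so $x\notin P_\ell$. By a union bound, with probability at least $1-n^{-2}$, every pair $(\ell,x)$ with $x\in P_\ell$ has at most $5\delta^{-3}\log n$ blockers. Each blocker accounts for fewer than $w$ columns of $\tilde T_\ell$. The number of triples is then at most
\[
m\cdot(k/\vartheta)\cdot5\delta^{-3}\log n\cdot w\le10\eta\,mk^2\log n.\qedhere
\]
\end{proof}

\subsubsection{The entropy bound}

Let $a=\alpha_{\s j}(\s x_1)$, and on $\cC$ define
\[
u=\frac{|U_{\s x_1}|}{|W_{\s x_1}|},\qquad v=\frac{|V_{\s x_1,\s x_2}|}{|W_{\s x_1}|},\qquad z=\frac{|W_{\s x_1}|}n.
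\]
Write $\psi(t)=t-1-\log t\ge0$.

\begin{lemma}\label{lem:entropy}
For large $n$,
\[
\frac{H(\sigma)}{mk}\le h_*+\eps-\pr(\cC^c)-\frac16\E\Big[\one_\cC\Big(\psi\Big(\frac u{u_*}\Big)+\psi\Big(\frac\rho{au}\Big)+v+1-z\Big)\Big].
\]
\end{lemma}

\begin{proof}
We reveal $F$ and then describe $\sigma$ in three stages. All entropies are divided by $mk$.

\emph{Stage 1: the sets $S_j$ for horizontal $j$, and $T_j$ for vertical $j$.} The binary entropy of $a$ is $a(1+\log(1/a)-\varphi(a))$. Rows outside $P_j$ contribute at most $\eps$, by \eqref{eq:code} and \eqref{eq:types}. On $P_j$ we have $a>\rho/\Lambda$. By subadditivity, this stage costs at most
\begin{equation}\label{eq:st1}
1+\eps+\E[\one_\cC(\log(1/a)-\varphi(a))]+\pr(\cC^c)\log(\Lambda/\rho).
\end{equation}

\emph{Stage 2: the sets $T_j'$ and their vertical counterparts.} Give the indices independent uniform times $\tau_i\in[0,1]$, and reveal the sets in this order. When we reach $\s j$, the set
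\[
A=W_{\s x_1}\setminus\bigcup\{T_i':i\in N(\s x_1)\cup N(\s x_2),\ \tau_i<\tau_{\s j}\}
\]
depends only on $F$, on earlier sets, and on randomness that is independent of $\sigma$ given $F$. Apply \eqref{eq:code} with $\theta=\eta k/n+k\one_A/|A|$, omitting the second term if $A$ is empty. On $\cC$ we have $\s y\in A$ for every order. Outside $\cC\cup\cT$ we use $\theta\ge\eta k/n$ and Lemma~\ref{lem:private}. The cost is at most
\begin{equation}\label{eq:st2}
1+\eps+\pr(\cT^c)\log(n/k)+\E[\one_\cC\log(|A|/n)].
\end{equation}

Now fix everything except the times, and condition on $\tau_{\s j}=\tau$. Write $U=U_{\s x_1}$ and $V=V_{\s x_1,\s x_2}$. A column $y\in W_{\s x_1}\setminus T_{\s j}$ can be removed from $A$ by at least $\one_U(y)+\one_V(y)$ distinct indices. It survives with probability at most $1-\tau\one_U(y)-\tau(1-\tau)\one_V(y)$. The mean of $|A|/n$ is therefore at most $zq+k/n$, where
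\[
q=1-\tau u-\tau(1-\tau)v\ge(1-\tau)^2.
\]
Using $\log(z\vee\frac12)\le-(1-z)/2$, we obtain
\[
\log(zq+k/n)\le-\frac{1-z}2+\log(1-\tau u)-\tau(1-\tau)v+\log\Big(1+\frac{2k}{n(1-\tau)^2}\Big).
\]
The last term has integral $O(\sqrt{k/n})$ over $\tau$. By Jensen's inequality,
\begin{equation}\label{eq:st2b}
\E[\one_\cC\log(|A|/n)]\le\eps-\E\Big[\one_\cC\Big(\varphi(u)+\frac v6+\frac{1-z}2\Big)\Big].
\end{equation}

\emph{Stage 3: the sets $T_j\setminus T_j'$ and their vertical counterparts.} Describe $\tilde T_j\cap Q_j$ by \eqref{eq:code}, with $\theta=\Lambda^2k/n$ on $Q_j$. Here $\sum\theta\le k\Lambda^3/s\le\eps k$. Next give the number of trimming steps applied to horizontal column sets, and undo these steps in reverse order. Each step is specified by two indices and a $w$-subset of a known set of size at most $k$. That set is the partner's current set if the partner is horizontal, and its full column set if it is vertical. Before normalization, a step costs at most
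\[
\log\Big(m^2\binom kw\Big)\le w\big(\log(n/k)-2\log\Lambda+2\big).
\]
The whole stage thus costs at most
\begin{equation}\label{eq:st3}
\eps+\pr(\cT)\big(\log(n/k)-2\log\Lambda+2\big).
\end{equation}

Let $f_*=f(a_*,u_*)$, so that $\log(1/\rho)\le f_*+3$. Adding \eqref{eq:st1}--\eqref{eq:st3} and using Lemma~\ref{lem:private} gives
\begin{equation}\label{eq:sum}
\frac{H(\sigma)}{mk}\le h_*+\eps+\E\Big[\one_\cC\Big(f(a,u)-f_*-\frac v6-\frac{1-z}2\Big)\Big]-(\log\Lambda-5)\pr(\cC^c).
\end{equation}

It remains to use the limited area of the matrix. Given $(\sigma,F)$, a value $(j,x,y)$ of $(\s j,\s x_1,\s y)$ with $y\in T_j$ has probability $\alpha_j(x)/(mk^2)$. Also $\sum_j|T_{j,x}|=|U_x|$. The horizontal part of $\E[\one_\cC/(au)]$ is therefore at most $\E|W|/(mk^2)$, and the vertical part is at most $\E|W^c|/(mk^2)$. Hence
\begin{equation}\label{eq:area}
\E[\one_\cC\,\rho/(au)]\le1.
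\end{equation}
Both $\varphi(t)$ and $\varphi(t)-t/2$ are convex functions of $\log t$. Taking tangents at $a_*$ and $u_*$, respectively, and using \eqref{eq:star},
\begin{align*}
f(a,u)-f_*&\le\chi(u_*)\log\frac\rho{au}-\frac{u_*}2\psi\Big(\frac u{u_*}\Big)\\
&=\chi(u_*)\Big(\frac\rho{au}-1\Big)-\chi(u_*)\psi\Big(\frac\rho{au}\Big)-\frac{u_*}2\psi\Big(\frac u{u_*}\Big).
\end{align*}
By \eqref{eq:area}, the first term contributes at most $\chi(u_*)\pr(\cC^c)$ to \eqref{eq:sum}. Since $1\le\chi(u_*)=O(1)$ and $\Lambda\to\infty$, the lemma follows.
\end{proof}

Taking $\sigma$ uniform on $\Omega$, Lemma~\ref{lem:entropy} and \eqref{eq:lower} prove item 1 of Theorem~\ref{thm:order}.

\subsubsection{Finding the frame}

By \eqref{eq:lower}, each subtracted term in Lemma~\ref{lem:entropy} is at most $\eps$. By Markov's inequality, we can fix $\eps_0=O(\gamma^{-c})$ such that, with probability at least $1-\eps_0$, we have $|V_{\s x_1,\s x_2}|\le\eps_0n$, and both pairs $(j,x)=(\s j,\s x_1),(\s j,\s x_2)$ satisfy
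\begin{gather}
|\alpha_j(x)/a_*-1|\le\eps_0,\label{eq:reg1}\\
|T_{j,x}|\ge(1-\eps_0)k,\qquad|U_x|\le(u_*+\eps_0)n,\qquad|W_x|\ge(1-\eps_0)n.\label{eq:reg2}
\end{gather}
Define two bipartite graphs between indices and lines. The graph $\Gamma_F$ joins a horizontal $j$ to the rows satisfying \eqref{eq:reg1}, and a vertical $j$ to the analogous columns. It depends only on $F$. Its subgraph $\Gamma$ also requires \eqref{eq:reg2}. Each index has degree at most $(1+\eps)p$ in $\Gamma_F$. Each line has degree at most $(1+\eps)b$ in $\Gamma$, because private sets are disjoint.

Call a path $x,j,x'$ in $\Gamma$, with $x=x'$ allowed, \emph{good} if $|V_{x,x'}|\le\eps_0n$. Given $(\sigma,F)$, each path is sampled with probability at most $(1+\eps)/(mp^2)$. Hence, outside an event of probability $\eps$ for $(\sigma,F)$, there are at least $(1-\eps)mp^2$ good paths. Fix such a pair $(\sigma,F)$. Then $\Gamma$ has at least $(1-\eps)mp$ edges. We also use $mp=(1\pm\eps)nb$.

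\emph{One orientation dominates.} Suppose that $n_1$ rows and $n_2$ columns have neighbors in $\Gamma$. Each such row has at most $\eps_0n$ entries outside $W$, and each such column has at most $\eps_0n$ entries in $W$. Thus $n_1n_2\le\eps_0n(n_1+n_2)$, and $n_1\wedge n_2\le2\eps_0n$. By symmetry, assume that $n_2\le2\eps_0n$. Removing the columns from $\Gamma$ loses at most $\eps mp$ edges and $\eps mp^2$ good paths.

\emph{The ends of a typical good path have almost the same neighbors.} All but $\eps n$ rows have degree at least $(1-\eps)b$, since the average degree is close to the upper bound. Discard the at most $\eps mp^2$ good paths that have an exceptional end. For a remaining path, the disjoint sets $T_{i,x'}$, $i\in\Gamma(x')$, have total size at least $(1-\eps)bk$. An element of $T_{i,x'}$ lies in $T_{i,x}$, in $V_{x,x'}$, or outside $W_x$. Therefore
\[
\sum_{i\in\Gamma(x')}|T_{i,x}|\ge(1-\eps)bk\ge|U_x|-\eps bk.
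\]
Each $i\in\Gamma(x)\setminus\Gamma(x')$ owns at least $(1-\eps_0)k$ further elements of $U_x$. So $|\Gamma(x)\setminus\Gamma(x')|\le\eps b$. By the degree bounds, $|\Gamma(x)\triangle\Gamma(x')|\le\eps_1b$ for a fixed $\eps_1=O(\gamma^{-c})$.

\emph{The bands.} Give rows the pseudometric $|\Gamma(x)\triangle\Gamma(x')|/b$. Each row starts at most $(1+\eps)bp$ paths. Hence all but $\eps n$ rows start at least $(1-\eps)bp$ of the remaining good paths; call these rows \emph{central}.

Let $x$ be central. Each row within distance $2\eps_1$ of $x$ has at least $(1-\eps)b$ neighbors in $\Gamma(x)$, and $\Gamma(x)$ is incident to at most $(1+\eps)bp$ edges. So there are at most $(1+\eps)p$ such rows. The ball $G$ of radius $\eps_1$ around $x$ spans at least $(1-\eps)bp$ edges with $\Gamma(x)$. It follows that $|G|=(1\pm\eps)p$, and that all but $\eps b$ members of $\Gamma(x)$ have more than $2p/3$ neighbors in $G$. Let $I$ be the set of these members.

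Choose a maximal family of central rows whose balls of radius $\eps_1$ are disjoint. The doubled balls cover all central rows, so the family has at least $(1-\eps)r$ members. Its sets $I$ are disjoint, by the degree bound on indices. Keep at most $r$ members and adjust the sizes of the sets. We obtain a frame whose graph $\bigcup_gI_g\times G_g$ shares at least $(1-\eps)mp$ edges with $\Gamma$. This graph, $\Gamma$ and $\Gamma_F$ are then within $\eps mp$ edges of one another.

\emph{Editing the packing.} Let $\Phi$ be a frame whose graph is nearest to $\Gamma_F$, chosen as a function of $F$ alone. Outside the exceptional event, it is within $\eps mp$ edges of both $\Gamma_F$ and $\Gamma$. Given $F$, each edge of $\Phi\cap\Gamma_F$ is an incidence of $\sigma$ with probability at least $(1-\eps_0)a_*$. So the expected number of incidences of $\sigma$ in $\Phi$ is at least $(1-\eps)mk$. For horizontal $\Phi$, we can therefore move every $S_j$ into its band with $\eps mk$ changes on average.

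Next, in each band choose a row $x_g$ that maximizes $|\Gamma(x_g)\cap I_g|$. Outside the exceptional event, these numbers sum to at least $(1-\eps)m$. The sets $T_{j,x_g}\subseteq T_j$, for $j\in\Gamma(x_g)\cap I_g$, are disjoint and have size at least $(1-\eps_0)k$. Since $b_gk\le n$, they extend to disjoint $k$-sets indexed by all of $I_g$. Distances never exceed $4mk$, so we conclude that
\begin{equation}\label{eq:close}
\E\dist(\sigma,\cL_\Phi)\le\eps mk.
\end{equation}

\subsubsection{The coupling}

Given $\sigma$, choose $(\Phi',\sigma')$ uniformly among the pairs with $\sigma'\in\cL_{\Phi'}$ that minimize $\dist(\sigma,\sigma')$. The prior is invariant under transposition and under permutations of rows, columns and indices. These maps act transitively on frames, so $\Phi'$ is uniform. By \eqref{eq:close} and \eqref{eq:code}, $H(\sigma\mid\sigma')\le\eps mk$. Also $H(\Phi')=O((n+m)\log n)\le\eps mk$. With \eqref{eq:count} and \eqref{eq:lower}, this gives
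\begin{equation}\label{eq:kl}
\E\,d_{\s{KL}}\big(\pr_{\sigma'\mid\Phi'}\,\|\,\mathrm{Unif}(\cL_{\Phi'})\big)=\log|\cL_{\Phi'}|-H(\sigma'\mid\Phi')\le\eps mk.
\end{equation}

We finish with the standard transportation argument \cite{BG}. A uniform member of $\cL_\Phi$ is generated by $2mk$ draws without replacement from separate urns. Two outcomes of one draw can be coupled by a transposition, which moves the packing by distance at most $4$. By the Azuma--Hoeffding lemma, every $1$-Lipschitz function $h$ satisfies $\log\E e^{\tau(h-\E h)}\le4\tau^2mk$. Under a law at relative entropy $d$ from uniform, the mean of $h$ thus changes by at most $4\sqrt{mkd}$. By Kantorovich duality and \eqref{eq:kl}, we can couple $\sigma'$ to a uniform $\sigma^\circ\in\cL_{\Phi'}$ with $\E\dist(\sigma',\sigma^\circ)\le\eps mk$. Together with \eqref{eq:close}, this proves item 2.\qed

\subsection{Proof of Theorem~\ref{thm:alg}}

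Use the coupling of Theorem~\ref{thm:order}, independently of the noise; under the layered prior, take $\sigma=\sigma^\circ$. Let $\s M^\circ$ be the indicator of $\s K(\sigma^\circ)$. With high probability, $\|\s M-\s M^\circ\|_1=o(mk^2)$. By symmetry, assume that the frame is horizontal. In this subsection $(S_i,T_i)$ refer to $\sigma^\circ$, and we rename $\lambda/\sqrt6$ as $\lambda$. Put $\zeta=\lambda_*^2/\lambda^2=o(1/\log n)$. We will use
\begin{equation}\label{eq:scales}
r\asymp s,\quad p\asymp\frac k\rho,\quad b\asymp\frac nk,\quad\rho n=sk,\quad\lambda_*^2=\frac{\sqrt\gamma}{\rho k}\asymp\frac{\sqrt p}k\Big(1\wedge\frac{\sqrt n}k\Big).
\end{equation}

\subsubsection{Finding the bands}

Let $J_g=\bigcup_{i\in I_g}T_i$, and define the coarse signal $\s C=(k/p)\sum_g\one_{G_g}\one_{J_g}^\top$. It has rank at most $r$ and $\|\s C\|_F^2=mk^3/p$, so it is feasible in step 1. For $i\in I_g$, put $\xi_i=\one_{S_i}-(k/p)\one_{G_g}$ and $t_i=\one_{T_i}-(k/n)\one$. Then
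\[
\s M^\circ-\s C=\s N_0+\s N_1,\qquad\s N_0=\frac kn\sum_i\xi_i\one^\top,\qquad\s N_1=\sum_i\xi_it_i^\top.
\]
Given the frame, the $\xi_i$ are independent, centered, and independent of the $t_i$. Hence $\E\|\s N_0\|_F^2\le sk^2$.

The matrices $\sum_{i\in I_g}t_it_i^\top$ are independent and have norm at most $k$, and their means sum to a matrix of norm at most $2s$. The matrix Chernoff bound \cite[Theorem 1.1]{Tro} gives $\|\sum_it_it_i^\top\|=O(s+k\log n)$ with high probability. Condition on such $t_i$. The summands of $\s N_1$ have norm at most $k$. Their two variance matrices have norms at most $k\lceil b\rceil\cdot2k/p=O(sk)$ and $k\|\sum_it_it_i^\top\|$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tro} gives $\|\s N_1\|=O((\sqrt{sk}+k)\log n)$ with high probability. Also $\|\s Z_1\|\le3\sqrt n$ with high probability.

Optimality of $\hat{\s C}$ gives $\|\hat{\s C}-\s C\|_F^2\le2\langle\hat{\s C}-\s C,\s Y_1-\s C\rangle+1$. We use the entrywise constraint against the coupling error, and the nuclear constraint against the noise:
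\[
\|\hat{\s C}-\s C\|_F^2\le\frac{2k}p\|\s M-\s M^\circ\|_1+\frac{2nk}p\|\s N_0\|_F+4R\Big(\|\s N_1\|+\frac{\|\s Z_1\|}\lambda\Big)+1.
\]
Here $R\asymp\sqrt s\,\rho n$. After division by $\rho^2n^2$, the right side is, in probability, of order
\[
o(1)+s^{-1/2}+(k^{-1/2}+s^{-1/2})\log n+(\lambda^2\rho k)^{-1/2}=o(1).
\]
Since $\Delta^2\asymp\rho^2n$, we have $\|\hat{\s C}-\s C\|_F^2=o(n\Delta^2)$ with high probability.

Call a row \emph{accurate} if it lies in a band and its rows in $\hat{\s C}$ and $\s C$ are within $\Delta/20$. All but $o(n)$ rows are accurate. The sets $J_g$ are independent and uniform of size $(u_*+o(1))n$. By Hoeffding's inequality, with high probability rows of $\s C$ in different bands are at distance at least $\Delta$. Accurate rows of $\hat{\s C}$ are then within $\Delta/10$ if they share a band, and at least $9\Delta/10$ apart otherwise.

Each group formed in step 2 therefore contains accurate rows of at most one band. If its inner ball, of radius $\Delta/10$, contains an accurate row, then the group takes all unassigned accurate rows of that band. This happens at most $r$ times. Any other group contains at least $p/2$ inaccurate rows, and so does any group with more than $2p$ rows. There are $o(r)$ such groups. The procedure cannot stop while a band has $p/2$ unassigned accurate rows. Consequently, all but $o(r)$ bands have all their accurate rows in one group of at most $2p$ rows. Call these groups \emph{matched}. Only $o(r)$ groups are unmatched.

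Let $\s M^\flat$ equal $\s M^\circ$ on the accurate rows of matched groups, and zero elsewhere. Each row sum of $\s M^\circ$ is at most $2sk$ with high probability, by the Chernoff bound. Only $o(n)$ rows were erased, so
\begin{equation}\label{eq:flat}
\|\s M-\s M^\flat\|_F^2=o(mk^2).
\end{equation}

\subsubsection{Recovery inside a band}

Condition on the packings and on $\s Y_1$, and fix a matched group. Let $A$ and $A^\flat$ be the restrictions of $\s M$ and $\s M^\flat$ to its rows. Put $E=A-A^\flat$ and $e=\|E\|_F^2$. The columns split into \emph{classes}: the sets $T_i$ of the band, and the unused columns. Each class has at least $k$ columns, on which $A^\flat$ is constant. Moreover, $A^\flat$ has rank at most $\lceil b\rceil$ and $\|A^\flat\|_F^2\le kn$. Let $d$ be the rank of $\Pi$. By \eqref{eq:scales}, for either definition of $\Pi$,
\begin{equation}\label{eq:dim}
\sqrt d/\lambda^2=O(\zeta k),\qquad d/(\lambda^2k)=O(\zeta k).
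\end{equation}

We first show that
\begin{equation}\label{eq:proj}
\E\|A-\Pi A\|_F^2\le2e+o(kn).
\end{equation}
This is trivial if $k\le\sqrt n$. Otherwise, let $\Pi_0$ be a projection of rank $d$ with $\Pi_0A^\flat=A^\flat$, and write $Z$ for the restriction of $\s Z_2$. Since $\langle\Pi-\Pi_0,\s Y_2\s Y_2^\top\rangle\ge0$ and $\Pi-\Pi_0$ has trace zero,
\[
\|A-\Pi A\|_F^2\le e+\Big\langle\Pi-\Pi_0,\ \frac{2AZ^\top}\lambda+\frac{ZZ^\top-n\,\mathrm{Id}}{\lambda^2}\Big\rangle.
\]
We have $\E\|AZ^\top\|_F^2\le2p\|A\|_F^2$ and $\E\|ZZ^\top-n\,\mathrm{Id}\|=O(\sqrt{pn})$. The inner product thus has mean $O(\sqrt{bp}\,\|A\|_F/\lambda+b\sqrt{pn}/\lambda^2)$. Now $bp/\lambda^2\le b\sqrt{pn}/\lambda^2=O(\zeta kn)$ and $\|A\|_F^2\le2kn+2e$. This proves \eqref{eq:proj}.

Let $v(y,y')=\|\Pi(A^y-A^{y'})\|^2$. Given $\Pi$, the error $\hat v-v$ is the sum of two terms. One is Gaussian with variance $4v/\lambda^2$. The other is $2/\lambda^2$ times the inner product of two independent standard Gaussian vectors in dimension $d$. With high probability, for all groups and all pairs of columns,
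\[
|\hat v-v|\le v/2+O(\sqrt d\,\lambda^{-2}\log n)=v/2+o(k).
\]
Let $\bar e_y$ be the average of $\|E^{y'}\|^2$ over the class of $y$. At least $\lceil k/2\rceil$ columns $y'$ of this class have $\|E^{y'}\|^2\le2\bar e_y$, and hence $v(y,y')\le2\|E^y\|^2+4\bar e_y$. Every column selected in step 4 therefore satisfies $v(y,y')\le6\|E^y\|^2+12\bar e_y+o(k)$.

Let $\hat A$ be the estimate before rounding. Taking the expectation over $\s Z_5$ and using \eqref{eq:dim},
\[
\E\|\hat A-\Pi A\|_F^2\le\sum_y\Big(6\|E^y\|^2+12\bar e_y+o(k)+\frac{2d}{\lambda^2k}\Big)=18e+o(kn).
\]
Rounding multiplies the squared distance to $A^\flat$ by at most four. If the result has more than $2kn$ ones, replacing it by zero only brings it closer to $A^\flat$.

Sum these bounds and \eqref{eq:proj} over the matched groups, and use \eqref{eq:flat} and $rkn\asymp mk^2$. By Markov's inequality, the total squared error against $\s M^\flat$ is $o(mk^2)$ with high probability. The unmatched groups add at most $o(r)\cdot2kn$ ones. So the estimate with the correct orientation is at squared distance $o(mk^2)$ from $\s M$.

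Finally, let $d_1\le d_2$ be the Frobenius distances of the two estimates from $\s M$. Step 5 prefers the worse one only if $d_2^2-d_1^2\le2|Z'|(d_1+d_2)/\lambda$, where $Z'$ is standard normal. The output is therefore within $d_1+2|Z'|/\lambda$ of $\s M$. Since $\lambda^{-2}=o(mk^2)$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:stat}}

For the upper bound, maximize the sum of the entries of $\s X$ over $\cK$. A competitor $\s K'$ with $|\s K'\triangle\s K|=t$ scores at least as much as $\s K$ with probability at most $e^{-\lambda^2t/8}$. Since $|\cK|\le n^{2mk}$, with high probability the maximizer has $t\le24mk\log n/\lambda^2=o(mk^2)$.

For the lower bound, suppose that $\hat{\s K}$ achieves almost exact recovery. Under the coupling, $|\hat{\s K}\triangle\s K(\sigma^\circ)|=o(mk^2)$ with high probability. Write $\sigma^\circ=(S,T)$, transposing if its frame $\Phi$ is vertical. For $i\in I_g$, let $\hat S_i$ be the set of rows $x\in G_g$ such that more than half of $\{x\}\times T_i$ lies in $\hat{\s K}$. The boxes $G_g\times T_i$ are disjoint. So, for some $\xi\to0$, we have $\sum_i|\hat S_i\triangle S_i|\le\xi mk$ with high probability.

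Now $H(S\mid\Phi,T)=m\log\binom pk\ge mk\log(p/k)$, and $p/k$ is bounded away from one. Fano's inequality gives
\[
H(S\mid\s X,\Phi,T)\le\log2+o(1)\,m\log\binom pk+\xi mk\log\frac{ep}{\xi k}=o\Big(m\log\binom pk\Big).
\]
Thus $I(S;\s X\mid\Phi,T)$ is at least a constant multiple of $mk$. But it is at most $I(\s M;\s X)\le\lambda^2mk^2/2$. This rules out $\lambda=o(k^{-1/2})$.\qed

\subsection{Proof of Theorem~\ref{thm:ld}}

We use the following consequence of \cite[Fact 1.1 and Theorem 2.2]{SW}; see also \cite[Proposition 2.1]{EGV}.

\begin{lemma}\label{lem:sw}
For a multiset $\mathcal A$ of matrix positions, let $\kappa_{\mathcal A}$ be the joint cumulant of $\s M_{11}$ and the entries of $\s M$ at these positions. Every polynomial $P$ of degree at most $\s D$ satisfies
\[
\E(P(\s X)-\s M_{11})^2\ge\operatorname{Var}(\s M_{11})-\sum_{1\le|\mathcal A|\le\s D}\lambda^{2|\mathcal A|}\kappa_{\mathcal A}^2.
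\]
\end{lemma}

Write $d=|\mathcal A|$, and let $\mathcal A^+$ be $\mathcal A$ with a copy of $(1,1)$ added. A joint cumulant vanishes if its variables split into two independent families. A joint cumulant of $\ell$ variables is also a combination of products of moments, whose coefficients have total absolute value at most $\ell^{2\ell}$. Below, $C$ denotes absolute constants.

\subsubsection{The unconstrained model}

Cumulants add over independent summands, so $\kappa_{\mathcal A}$ is $m$ times the cumulant for one submatrix. View $\mathcal A^+$ as a bipartite multigraph with $v$ vertices. The cumulant vanishes unless this graph is connected, in which case $v-2\le d$. Each product of moments is at most $(k/n)^v$. There are at most $(2\s D)^{Cd}n^{v-2}$ multisets with given $d$ and $v$. The sum in Lemma~\ref{lem:sw} is therefore at most
\[
\rho^2\sum_{d\ge1}\big[(2\s D)^C\lambda^2(1\vee k^2/n)\big]^d=o(\rho^2),
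\]
whereas $\operatorname{Var}(\s M_{11})=(1-o(1))\rho$.

\subsubsection{The band model}

Let $a=k/p$. Apply the law of total cumulance, conditioning on the labels. It writes $\kappa_{\mathcal A}$ as a sum over partitions of $\mathcal A^+$. Each term is the joint cumulant of the conditional cumulants of the blocks.

The conditional cumulant of a block of size $\ell$ is zero unless the block lies in one row and all its columns have the same label. In that case it is the $\ell$th cumulant of a Bernoulli variable of mean $a$, whose absolute value is at most $a\ell^{2\ell}$.

Consider a partition into $h$ blocks whose term is nonzero, and let $\mathcal A^+$ use $v$ columns. Then $\mathcal A^+$ uses at most $h$ rows. If $h\ge2$, no block is a singleton, since a singleton has a constant conditional cumulant. So $2h\le d+1$ in all cases. The blocks must also be connected through shared columns, which gives $v-1\le d+1-h$. By this connectivity, each product of moments of the equal-label indicators is at most $b^{-(v-1)}$. Thus, for some such $h$,
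\[
|\kappa_{\mathcal A}|\le(2\s D)^{Cd}a^hb^{-(v-1)}.
\]
There are at most $(2\s D)^{Cd}p^{h-1}n^{v-1}$ multisets with given $d,h,v$. With $q=1\vee n/b^2$, their contribution to Lemma~\ref{lem:sw} is at most
\[
(2\s D)^{Cd}a^2\lambda^{2d}(a^2p)^{h-1}q^{d+1-h}=(2\s D)^{Cd}a^2(\lambda^4a^2pq)^{h-1}(\lambda^2q)^{d+2-2h}.
\]
By \eqref{eq:scales}, $a^2p\asymp\rho k$ and $q\asymp\rho k/\gamma$. Hence $\lambda^4a^2pq\le C(\lambda/\lambda_*)^4$ and $\lambda^2q\le C(\lambda/\lambda_*)^2$. The total is at most $a^2\sum_{d\ge1}[(2\s D)^C\lambda/\lambda_*]^{2d}=o(a^2)$. Since $\operatorname{Var}(\s M_{11})=a(1-a)$ and $a$ is bounded away from one, the theorem follows.\qed

\section{Conclusions and future work}

In the crowded regime, a uniform placement of disjoint submatrices is close to an explicit layered placement. The layers lower the signal level at which almost exact recovery is possible in polynomial time, by a factor $\gamma^{1/4}$ up to logarithms. The number of submatrices therefore matters for efficient recovery in this regime.

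Several questions remain. Our coupling allows a vanishing fraction of defects. The algorithm tolerates them, but they prevent us from transferring a computational lower bound to the uniform prior. We conjecture that the band structure is in fact exact with high probability, apart from fluctuations in the numbers of rows and submatrices per band. Proving this would be a step toward such a lower bound and toward exact recovery. It would also be interesting to locate the onset of layering when $\gamma$ is between a constant and a power of $\log n$, and to treat exact tilings, where $\rho=1$.

\end{document}
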